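# TRADE CURVES AND OPTIMA IN GENERIC AND ANALYTIC PARETO ECONOMIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

We study pure exchange economies with $p$ persons whose preferences need not be convex or monotone. Suppose the economy is real-analytic, or lies in a certain open dense set of $C^n$ economies with $n\ge p+1$. We show that at every state $x$, degenerate and boundary states included, *every* sufficiently small Pareto improvement can be carried out along a trade curve whose length is at most a constant, depending on $x$, times the size of the improvement. Our curves are piecewise $C^1$, and $C^n$ off finitely many points. In these economies local Pareto optima and trade optima coincide, limits of chains of small trades are realized by paths on which nobody loses, and an optimum can be reached from every state. For $2\le n\le p$ the local result holds on no open dense set.

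## 1. Introduction

Simon and Titus (1975) compare two descriptions of exchange. In one, the economy moves by small discrete Pareto improvements and stops at a local Pareto optimum (LPO). In the other, it moves along a curve of improvements and stops at a trade optimum (TO). Their central characterization, Theorem 10, identifies these optima with each other, with the states admitting no directed trade curve, and with the nondegenerate maxima of one utility function on the common level set of the others. It applies at interior critical states where a second-order form is nondegenerate. At such a state, if arbitrarily small improvements exist, then *some* trade curve exists. The theorem does not say which improvements can be carried out, and it leaves aside degenerate and boundary states.

We strengthen the conclusion and remove both restrictions on the state. Let the utility mapping be real-analytic, or belong to an open dense set of $C^n$ mappings, $n\ge p+1$, constructed below. Our main result (Theorem 4) is that every state $x$ has a neighborhood in which

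- each state Pareto preferred to $x$ is the end of a trade curve from $x$;
- each state to which $x$ is Pareto preferred is the start of a trade curve to $x$;
- the length of these curves is at most a constant times the distance between their ends.

The smoothness requirement does not depend on the number of commodities, and it is sharp (Theorem 5). For the same economies the local result has a global counterpart: whatever can be reached by chains of arbitrarily small trades can be reached along a path with finitely many smooth pieces on which nobody loses (Theorem 6).

The closest earlier work on degenerate optima is that of Wan (1977, 1978); see also de Melo (1976) and the exposition of Lovison and Pecci (2014). Wan shows that for a generic mapping of a compact $d$-manifold into $\mathbf R^p$, the jet of order $\min(d,p)+1$ decides local Pareto optimality, and he also treats manifolds with corners. The order $p+1$ is thus his, and for unrestricted generic mappings we regard the bare equality LPO $=$ TO as implicit in his work. His results decide whether a state is optimal, whereas ours construct curves between prescribed states. His genericity also permits perturbations under which a person's utility depends on the holdings of others, and these are not available here. Degenerate optima of exchange economies were studied by Saari and Simon (1977), and utilities with critical points by van Geldrop (1981).

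Simon and Titus conjectured that an optimum is accessible from every state in generic economies and in analytic ones. We obtain both statements as a corollary (Theorem 7). Accessibility was taken up by de Melo (1977) and Schecter (1977). We have not been able to compare hypotheses with those two papers, and we claim no priority for that corollary. To our knowledge, Theorems 4(1), 5 and 6 are new.

Our regularity condition adapts the inequality of Kuo (1972) by measuring each person's displacement on its own scale. Constructing vector fields by curve selection is an idea from Milnor (1968). Gaining one codimension with each order of derivatives is an argument in the tradition of Thom, also used by Wan.

Sections 2 and 3 fix the model and the definitions. Section 4 contains a first-order reduction. Section 5 constructs trade curves at regular states, and section 6 does so for analytic utilities. In section 7 we show that generically all states are regular, collect the main theorem, and prove sharpness. Section 8 contains the global results.

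## 2. Pareto economic systems

There are $p\ge2$ persons and $c\ge2$ commodities, available in positive total amounts $a=(a_1,\dots,a_c)$. Put $\Pi=\prod_j[0,a_j]$. The state space is
$$\Omega=\{x=(x^1,\dots,x^p)\in\Pi^p : x^1+\dots+x^p=a\}.$$
For $2\le n\le\infty$, let $\mathcal U^n$ be the space of $p$-tuples $u=(u_1,\dots,u_p)$ of functions on $\Pi$ having $C^n$ extensions to $\mathbf R^c$, with the $C^n$ topology on $\Pi$. We write $u_i(x)$ for $u_i(x^i)$, and $U=\sum_i u_i$. We call $u$ *analytic* if each $u_i$ is real-analytic near $\Pi$.

Critical points of the $u_i$ are allowed. A statement that holds on an open dense subset of $\mathcal U^n$ also holds on an open dense subset of any open class, such as the class of utilities with positive partial derivatives.

Let $E$ be the vector space parallel to the affine hull of $\Omega$. The polytope $\Omega$ is the disjoint union of finitely many relatively open faces. To each face $F$ belongs a finite set $Z$ of linear forms on $E$ such that, near any $x\in F$, $\Omega$ coincides with $x+C$, where
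$$C=\{h\in E:\beta(h)\ge0\text{ for }\beta\in Z\}.$$
The forms are the coordinates $h^i_j$ for which $x^i_j=0$. The space parallel to $F$ is $L=\{h\in E:\beta(h)=0\text{ for }\beta\in Z\}$. Norms are Euclidean.

*Remark.* Except in Theorem 5, we use only that $\Omega$ is a convex polytope in the $p$th power of a box. A diagonal $\{(y,\dots,y):y\in\Omega_0\}$ is such a polytope. So the results also cover *systems with externalities*, in which every utility depends on the whole state $y\in\Omega_0$.

We use the Tarski–Seidenberg theorem, semialgebraic choice, and the elementary dimension theory of semialgebraic sets [Bochnak, Coste and Roy (1998)]. We also need the following two facts.

**Curve selection** [ibid., Proposition 8.1.13]. If $0$ is in the closure of a semialgebraic set $X$, there is an analytic arc $h(t)$ with $h(0)=0$ and $h(t)\in X$ for small $t>0$.

**Puiseux's theorem with parameters** [Pawłucki (1984)]. Let $\varphi(Q,\varepsilon)$ be a bounded semialgebraic function on $O\times(0,1)$, where $O$ is open and nonempty. There are a nonempty open set $O'\subset O$ and $\varepsilon_0>0$ such that, on $O'\times(0,\varepsilon_0)$, either $\varphi=0$ or $\varphi=\varepsilon^\alpha G(Q,\varepsilon^{1/m})$. Here $\alpha$ is rational, $m$ is a positive integer, and $G$ is analytic and nowhere zero near $O'\times[0,\varepsilon_0^{1/m}]$.

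## 3. Trades and optima

Inequalities between vectors are componentwise. We write $y\succ x$ if $u(y)\ge u(x)$ and $u(y)\ne u(x)$. A state $x$ is an *LPO* if no $y$ near $x$ satisfies $y\succ x$. It is a *strict LPO* if no $y\ne x$ near $x$ satisfies $u(y)\ge u(x)$.

A *path* is a continuous map $\gamma:[0,1]\to\Omega$ for which $[0,1]$ splits into finitely many closed intervals, with $\gamma$ of class $C^1$ on each interval and $C^n$ in its interior. Every path has finite length. This is our reading of "piecewise smooth": we do not require higher derivatives to stay bounded at the ends of the pieces.

A path is *monotone* if each $u_i\circ\gamma$ is nondecreasing. It is a *trade curve* if, in addition, $U\circ\gamma$ is strictly increasing. A trade curve is *directed* if $\gamma'(0)\neq0$. A state is a *TO* if no trade curve starts there, and a *TO*$^+$ if no directed one does. Clearly
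$$\text{strict LPO}\Rightarrow\text{LPO}\Rightarrow\text{TO}\Rightarrow\text{TO}^+.$$
An analytic trade curve $\gamma(t)=x+t^mv+\cdots$, with $v\ne0$, gives the directed trade curve $\gamma(t^{1/m})$.

**Definition.** The mapping $u$ is *star-shaped at* $x$ if there are an open neighborhood $N(x)$ of $x$ in $\Omega$ and a constant $K$ with the following property. Every $y\in N(x)$ is the end of a path from $x$, of length at most $K|y-x|$, on which each $u_i$ is either constant or strictly monotone.

Suppose $u$ is star-shaped at $x$ and $y\in N(x)$. If $y\succ x$, this path is a trade curve. If $x\succ y$, the reversed path is a trade curve. If $u(y)=u(x)$, the path is monotone in both directions. In particular, $x$ is then an LPO if and only if it is a TO.

## 4. First-order theory: Splitting the set of persons

Fix a face $F$. For $J\subset\{1,\dots,p\}$, with complement $J^c$, put
$$L^J=\{h\in L:h^i=0\text{ for }i\in J\},\qquad d_J=\dim L-\dim L^J .$$
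Thus $d_J$ is the dimension of the projection of $F$ to $(\mathbf R^c)^J$.

Let $H_k$ be the space of homogeneous polynomials of degree $k$ on $\mathbf R^c$, and let $\mathcal P_k=H_1\oplus\dots\oplus H_k$. The following lemma separates the persons whose utilities can be adjusted to first order from a remaining group $J$, whose differentials must satisfy many equations.

**Lemma 1.** *There are semialgebraic sets $\Theta_{F,J}\subset H_1^J$, for $J\neq\emptyset$, of codimension at least $d_J-|J|+1$, with the following property. For each $\ell\in H_1^p$ there is a set $J$ such that*

1. *the map $L^J\to\mathbf R^{J^c}$, $h\mapsto(\ell_i(h^i))_{i\notin J}$, is onto;*
2. *either $J=\emptyset$ or $(\ell_i)_{i\in J}\in\Theta_{F,J}$.*

*Proof.* Start with $J=\emptyset$. If (1) fails, there is a relation $\sum_{i\in I}\lambda_i\ell_i(h^i)=0$ on $L^J$, where $\emptyset\ne I\subset J^c$ and no $\lambda_i$ is zero. Replace $J$ by $J\cup I$ and repeat. The process ends with (1) satisfied.

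Consider one step. For fixed $\lambda$, the relation says that the covector $(\lambda_i\ell_i)_{i\in I}$ annihilates the projection of $L^J$ to $(\mathbf R^c)^I$. This projection has dimension $d_{J\cup I}-d_J$. Up to scale, $\lambda$ has $|I|-1$ parameters. Hence $(\ell_i)_{i\in I}$ lies in a semialgebraic set of codimension at least $d_{J\cup I}-d_J-|I|+1$.

Different steps constrain disjoint groups of persons, so these bounds add. For the final nonempty $J$ their sum is at least $d_J-|J|+1$. Let $\Theta_{F,J}$ be the union of the resulting product sets over all ordered partitions of $J$. ∎

## 5. Trade curves at regular states: Calculus techniques

Fix $F$ and $J$. For $h\in C$, define the compact, convex, symmetric set
$$B(h)=\{\xi\in E:\ |\xi|\le|h|,\ \ |\xi^i|\le|h^i|\ (i\in J),\ \ |\beta(\xi)|\le\beta(h)\ (\beta\in Z)\}.$$
Let $f=(f_i)_{i\in J}$ be $C^r$ functions defined near $0\in\mathbf R^c$, with $f_i(0)=0$. For $\lambda\in\mathbf R^J$ put
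$$\mathcal N_f(h,\lambda)=\max_{\xi\in B(h)}\sum_{i\in J}\lambda_i\,\mathrm Df_i(h^i)\xi^i+\sum_{i\in J}|\lambda_if_i(h^i)|.$$
We call $f$ *$r$-regular* for $(F,J)$ if there is $\kappa>0$ such that
$$\mathcal N_f(h,\lambda)\ge\kappa\sum_{i\in J}|\lambda_i|\,|h^i|^r\qquad\text{for all }\lambda\text{ and all small }h\in C. \tag{5.1}$$

Adding $C^r$ functions with zero $r$-jet changes $\mathcal N_f$ by $o(1)\sum|\lambda_i||h^i|^r$. So $r$-regularity depends only on the $r$-jet, and it is a semialgebraic condition on $\mathcal P_r^J$. If the $k$-jet of $f$ is $k$-regular for some $k\le r$, then $f$ is $r$-regular.

**Definition.** Let $u\in\mathcal U^n$, $x\in F$ and $2\le r\le n$, with $r$ finite. Put $f_i(y)=u_i(x^i+y)-u_i(x^i)$. The state $x$ is *regular of order $r$* if, for some $J$,

- (R1) the map $L^J\to\mathbf R^{J^c}$, $h\mapsto(\mathrm Df_i(0)h^i)_{i\notin J}$, is onto;
- (R2) $(f_i)_{i\in J}$ is $r$-regular for $(F,J)$.

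Condition (R2) is vacuous when $J=\emptyset$.

We first find, for polynomials, directions in which $h$ and all the utility differences shrink together.

**Lemma 2.** *Let $P_i$, $i\in J$, be polynomials vanishing at $0$. There is $K\ge1$ such that, for each small nonzero $h\in C$, there are $\xi\in K\,B(h)$ and $b_i\in[1,K]$ with*
$$\mathrm DP_i(h^i)\xi^i+b_iP_i(h^i)=0\quad(i\in J),\qquad\langle h,\xi\rangle\le-|h|^2 .$$

*Proof.* Consider the semialgebraic set of pairs $(h,\varepsilon)$, with $h\in C\setminus0$ and $0<\varepsilon<1$, for which there is no solution with $K=1/\varepsilon$. If the lemma fails, this set accumulates at $(0,0)$. Choose an analytic arc $(h(t),\varepsilon(t))$ in it tending to $(0,0)$.

If an analytic function $\varphi(t)$ vanishes at $0$ but not identically, then $t\varphi'/\varphi$ tends to its order, a positive integer. Apply this to the coordinates of $h(t)$, to $\beta(h(t))$, to $P_i(h^i(t))$, and to $|h(t)|^2$. Take
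$$\xi=-2t\,h'(t),\qquad b_i=\frac{2t\,(P_i\circ h^i)'}{P_i\circ h^i},$$
with $b_i=1$ if the denominator vanishes identically. For small $t>0$ these satisfy all the requirements, with a constant $K$ independent of $t$. This contradicts $\varepsilon(t)\to0$. ∎

Regularity lets us transfer these directions to smooth functions and integrate them.

**Lemma 3.** *Let $f=(f_i)_{i\in J}$ be $C^n$ and $r$-regular, where $2\le r\le n$. There are $K_1,\kappa_1>0$ such that the following hold for all small nonzero $h_0\in C$.*

1. *There is a $C^n$ curve $h:[0,\infty)\to C$ with $h(0)=h_0$ and*
$$|h(\tau)|+|h'(\tau)|\le K_1e^{-\tau/2}|h_0|,\qquad f_i(h^i(\tau))=f_i(h_0^i)\exp\Big(-\int_0^\tau b_i\Big)\quad(i\in J),$$
*where the $b_i(\tau)\ge\frac12$ are continuous.*
2. *If $f_i(h_0^i)\ge0$ for all $i\in J$, there is $h_1\in C$ with $0<|h_1|\le e^2|h_0|$ and $f_i(h_1^i)\ge\kappa_1|h_1^i|^r$ for all $i\in J$.*

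*Proof.* Write $f_i=P_i+R_i$, where $P_i$ is the Taylor polynomial of degree $r$. Take $\kappa$ from (5.1) and $K$ from Lemma 2. Choose $\rho>0$ so that (5.1) and Lemma 2 apply for $0<|h|<\rho$, and so that
$$K\big(|\mathrm DR_i(y)|\,|y|+|R_i(y)|\big)\le\tfrac14\kappa|y|^r\qquad\text{for }|y|<\rho. \tag{5.2}$$
Let $0<|h_0|<e^{-2}\rho$.

*The stratum of $h_0$.* Put $I=\{i\in J:h_0^i\ne0\}$ and $Z_+=\{\beta\in Z:\beta(h_0)>0\}$. Define
$$W=\{h\in E:\ h^i=0\ (i\in J\setminus I),\ \ \beta(h)=0\ (\beta\in Z\setminus Z_+)\},$$
$$S=\{h\in W:\ 0<|h|<\rho,\ \ h^i\ne0\ (i\in I),\ \ \beta(h)>0\ (\beta\in Z_+)\}.$$
Then $S$ is open in $W$ and $h_0\in S\subset C$. For $h\in S$, the set $B(h)$ is the unit ball of a norm $\|\cdot\|_h$ on $W$, which varies continuously with $h$. The persons in $J\setminus I$ do not move in $S$, and both assertions are trivial for them; in (1) take $b_i=1$.

Suppose a vector field on $S$ has bounded $\|\cdot\|_h$-norm. Along its trajectories, the logarithms of $|h|$, of $|h^i|$ for $i\in I$, and of $\beta(h)$ for $\beta\in Z_+$ change at a rate no larger than that bound. So a trajectory can leave $S$ in finite time only through $|h|=\rho$.

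*A linear equation.* For $h\in S$ define $T_h:W\times\mathbf R^I\to\mathbf R^I$ by
$$T_h(\xi,b)=\big(\mathrm Df_i(h^i)\xi^i+b_if_i(h^i)\big)_{i\in I}.$$
The support function of $T_h(B(h)\times[-1,1]^I)$ is $\mathcal N_f(h,\cdot)$, restricted to $\mathbf R^I$. By (5.1) and the separation theorem, for every $s>0$,
$$\text{if }|q_i|\le s\kappa|h^i|^r\text{ for }i\in I,\text{ then }q=T_h(\xi,b)\text{ with }\|\xi\|_h\le s,\ |b_i|\le s. \tag{5.3}$$
In particular, $T_h$ is onto. Since it is $C^{n-1}$ in $h$, it has a $C^{n-1}$ right inverse.

Consequently, if $q(h)$ is smooth, any solution of $T_h(\xi,b)=q(h)$ at one point extends to a local $C^{n-1}$ solution. Suppose that at each point there is a solution satisfying given constraints which are open in $(h,\xi,b)$ and convex in $(\xi,b)$. A partition of unity then gives a $C^{n-1}$ solution on all of $S$ satisfying those constraints.

*Proof of (1).* At $h\in S$ take $(\xi,b)$ from Lemma 2. By (5.2), the $i$th component of $T_h(\xi,b)$ has modulus at most $\frac14\kappa|h^i|^r$. Cancel this error using (5.3) with $s=\frac14$. We obtain a solution of
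$$T_h(\xi,b)=0,\qquad\|\xi\|_h<K+1,\qquad b_i>\tfrac12,\qquad\langle h,\xi\rangle<-\tfrac12|h|^2 .$$
There is therefore a $C^{n-1}$ solution on $S$. Let $h(\tau)$ be the trajectory of $\xi$ from $h_0$. Then $|h(\tau)|\le e^{-\tau/2}|h_0|$, so the trajectory exists for all $\tau\ge0$. Moreover $|h'|\le(K+1)|h|$ and $(f_i\circ h^i)'=-b_i\,f_i\circ h^i$. This proves (1).

*Proof of (2).* In the same way, (5.3) gives a $C^{n-1}$ solution on $S$ of
$$T_h(\xi,b)=(\kappa|h^i|^r)_{i\in I},\qquad\|\xi\|_h<2,\qquad|b_i|<2 .$$
Its trajectory from $h_0$ exists for $0\le\tau\le1$. Put $h_1=h(1)$. Along the trajectory,
$$(f_i\circ h^i)'=-b_i\,f_i\circ h^i+\kappa|h^i|^r,\qquad |h^i(\tau)|\ge e^{-2}|h_1^i|.$$
Since $f_i(h_0^i)\ge0$, integration gives $f_i(h_1^i)\ge\kappa e^{-2-2r}|h_1^i|^r$. The constants do not depend on $h_0$. ∎

**Theorem 1.** *Let $u\in\mathcal U^n$ and let $x$ be regular of some order $r\le n$. Then $u$ is star-shaped at $x$. Moreover, either $x$ is a strict LPO or a polynomial trade curve starts at $x$.*

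*Proof.* Take $J$ as in (R1) and (R2), and write $f_{J^c}(h)=(f_i(h^i))_{i\notin J}$. By (R1), there is a subspace $E_2\subset L^J$ on which $\mathrm Df_{J^c}(0)$ is an isomorphism onto $\mathbf R^{J^c}$. Choose a complement $E_1$ in $E$, and let $\pi:E\to E_1$ be the projection along $E_2$. Then
$$\Psi(h)=(\pi h,f_{J^c}(h))$$
is a local $C^n$ diffeomorphism at $0$. Since $E_2\subset L^J$, the vector $\pi h$ determines all $h^i$ with $i\in J$, and all $\beta(h)$.

Given $y\ne x$ near $x$, put $h_0=y-x$ and take $h(\tau)$ from Lemma 3(1). Define
$$g(\tau)=\Psi^{-1}\big(\pi h(\tau),\,e^{-\tau}f_{J^c}(h_0)\big).$$
Then $g(0)=h_0$, $g(\tau)\in C$, and $g^i=h^i$ for $i\in J$. For every person $i$, the function $f_i(g^i(\tau))$ is either identically zero or tends strictly monotonically to zero. Also
$$|g(\tau)|+|g'(\tau)|\le K_2e^{-\tau/2}|h_0|,$$
with $K_2$ independent of $y$. Thus $x+g(\tau)$ stays in $\Omega$ when $y$ is close enough to $x$, and this curve has length at most $2K_2|y-x|$.

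Substitute $\tau=t/(1-t)$. The exponential bound shows that the curve extends to a $C^1$ map on $[0,1]$ ending at $x$. Its reverse is the path required for star-shapedness.

Now suppose that $x$ is not a strict LPO. If $J^c\ne\emptyset$, choose $\omega\in L^J$ with $\mathrm Df_i(0)\omega^i=1$ for all $i\notin J$. Then $x+t\omega$ is a trade curve for small $t$.

If $J^c=\emptyset$, write $f_i=P_i+R_i$ as before. By Lemma 3(2), the semialgebraic set
$$\{h\in C\setminus0:\ P_i(h^i)\ge\tfrac12\kappa_1|h^i|^r\text{ for all }i\}$$
accumulates at $0$. Choose an analytic arc $h(t)$ in it tending to $0$.

Suppose $h^i(t)\not\equiv0$, and let $m_i$ be its order. Then $P_i(h^i(t))=\alpha_it^{k_i}+\cdots$, with $\alpha_i>0$ and $k_i\le rm_i$. Replace $h(t)$ by a Taylor polynomial of high degree. This preserves these leading terms and those of $h^i(t)$ and $\beta(h(t))$. Any $h^i(t)$ or $\beta(h(t))$ that vanished identically still does.

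Since $(R_i\circ h^i)'=o(t^{rm_i-1})$, every person who moves has $(f_i\circ h^i)'>0$ for small $t>0$. At least one person moves. So $x+h(t)$ is a polynomial trade curve for small $t$. ∎

*Remark.* Theorem 1 applies at every state covered by Theorem 10 of Simon and Titus. At such an interior state, the relations $\sum\lambda_i\mathrm Du_i(x)=0$ on $E$ form a line spanned by a positive vector. For that vector, the form $\sum\lambda_i\mathrm D^2u_i(x)$ is nondegenerate on $\ker\mathrm Du(x)$.

Regard $u$ as a system with externalities, so that every $f_i$ is a function of the whole displacement $h$, and take $J=\{1,\dots,p\}$. If (5.1) failed for $r=2$, there would be sequences $h\to0$ and $|\lambda|=1$ with
$$\sum\lambda_i\mathrm Df_i(h)=o(|h|),\qquad\lambda_if_i(h)=o(|h|^2).$$
Pass to limits $\bar\lambda$ of $\lambda$ and $v$ of $h/|h|$. The first relation shows that $\bar\lambda$ lies on the line above, so it has no zero entry. The second then gives $v\in\ker\mathrm Du(x)$. Restrict the first relation to this kernel and divide by $|h|$. We obtain $\sum\bar\lambda_i\mathrm D^2u_i(x)(v,\cdot)=0$ on the kernel, contradicting nondegeneracy. So these states are regular of order $2$.

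## 6. Trade curves in analytic systems: Geometric techniques

For analytic utilities no regularity is needed. We use Hironaka's theorem in the following form [Bierstone and Milman (1988, section 4)]. Let $\varphi\not\equiv0$ be an analytic function on a connected real-analytic manifold $M$. There is a proper surjective analytic map $\sigma:M'\to M$ from a real-analytic manifold such that, in suitable coordinates centered at any point of $M'$, the function $\varphi\circ\sigma$ is a monomial times a nowhere vanishing function.

**Theorem 2.** *An analytic utility mapping is star-shaped at every state, and the paths can be taken analytic on $[0,1]$.*

*Proof.* Fix $x$, and let $M$ be a small ball about $0$ in $E$. Consider the functions $u_i(x+h)-u_i(x)$, the forms $\beta\in Z$, and the coordinates $h^i_j$. Discard those that vanish identically, and apply Hironaka's theorem to the product of the rest.

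Convergent power series have unique factorization. So, in coordinates $z$ centered at a point of $\sigma^{-1}(0)$, each factor $\psi$ satisfies
$$\psi\circ\sigma(z)=z^\alpha\eta(z),\qquad \eta(0)\ne0.$$
Here $\alpha\ne0$, because $\psi(0)=0$. Shrink the coordinate ball until $|\mathrm D\eta(z)z|<|\eta(z)|$ for every factor. Then
$$\frac{\mathrm d}{\mathrm dt}\psi(\sigma(tz))=t^{|\alpha|-1}z^\alpha\big(|\alpha|\,\eta(tz)+\mathrm D\eta(tz)\,tz\big)$$
either vanishes identically or has a fixed nonzero sign on $0<t\le1$.

By properness and surjectivity, the images of these balls cover a neighborhood of $0$. Given $y\in\Omega$ near $x$, write $y-x=\sigma(z)$ in one of the balls, and put $\gamma(t)=x+\sigma(tz)$. Every utility is constant or strictly monotone on $\gamma$.

The coordinates are monotone as well. Hence $|\gamma(t)-x|\le|y-x|$, and the length of $\gamma$ is at most $\sqrt{cp}\,|y-x|$. Each $\beta$ runs monotonically from $0$ to $\beta(y-x)\ge0$, so $\gamma$ lies in $\Omega$. ∎

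## 7. Generic properties of utility mappings

Each additional order of derivatives imposes at least one more condition on an irregular jet.

**Lemma 4.** *Fix $F$, $J\ne\emptyset$, $k\ge2$ and $P\in\mathcal P_{k-1}^J$. The set of $Q\in H_k^J$ for which $P+Q$ is not $k$-regular has empty interior.*

*Proof.* Suppose it contains a nonempty bounded open set $O$. For each $(Q,\varepsilon)\in O\times(0,1)$ there are $h\in C$ and $\lambda$ with
$$|h|<\varepsilon,\qquad\sum_{i\in J}|\lambda_i||h^i|^k=1,\qquad\mathcal N_{P+Q}(h,\lambda)<\varepsilon .$$
Choose them as semialgebraic functions of $(Q,\varepsilon)$. Apply Puiseux's theorem with parameters, successively, to the coordinates of $h$, to the functions $\beta(h)$, and to $g_i=(P_i+Q_i)(h^i)$. Fix $Q$ in the resulting open set.

Let $Q'\in H_k^J$, and let $\partial$ denote differentiation with respect to $Q$ in the direction $Q'$. Each of the functions $\varphi$ just listed satisfies $|\partial\varphi|\le M|\varphi|$ for small $\varepsilon$, with $M$ independent of $\varepsilon$. Therefore $\partial h\in M\,B(h)$ and $|\partial g_i|\le M|g_i|$. By the chain rule,
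$$Q_i'(h^i)=\partial g_i-\mathrm D(P_i+Q_i)(h^i)\,\partial h^i.$$
It follows that
$$\Big|\sum_{i\in J}\lambda_iQ'_i(h^i)\Big|\le M\,\mathcal N_{P+Q}(h,\lambda)\le M\varepsilon. \tag{7.1}$$

Along some sequence $\varepsilon\to0$, a fixed index $i$ satisfies $|\lambda_i||h^i|^k\ge1/p$, and $h^i/|h^i|$ tends to a unit vector $v$. Take $Q_i'(y)=\langle v,y\rangle^k$, with the other components of $Q'$ zero. The left side of (7.1) then has lower limit at least $1/p$ along this sequence, a contradiction. ∎

**Theorem 3.** *For $p+1\le n\le\infty$ there is an open dense set $\mathcal G^n\subset\mathcal U^n$ such that, for $u\in\mathcal G^n$, every state of $\Omega$ is regular of order $p+1$.*

*Proof.* Fix $F$ and $J\ne\emptyset$. Put $X_1=\Theta_{F,J}$. For $k\ge2$, let $X_k\subset\mathcal P_k^J$ consist of the jets that have linear part in $X_1$ and are not $k$-regular.

Truncation maps $X_k$ into $X_{k-1}$. By Lemma 4, its fibers are semialgebraic subsets of $H_k^J$ of positive codimension. Hence the closure $\Sigma_{F,J}$ of $X_{p+1}$ satisfies
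$$\operatorname{codim}\Sigma_{F,J}\ge(d_J-|J|+1)+p>d_J. \tag{7.2}$$

Let $j_Ju(x)\in\mathcal P_{p+1}^J$ be the tuple of $(p+1)$-jets of the $u_i$ at $x^i$, for $i\in J$, without constant terms. Define $\mathcal G^n$ by requiring
$$j_Ju(x)\notin\Sigma_{F,J}\qquad\text{for all }F,\text{ all }J\ne\emptyset,\text{ and all }x\in\overline F.$$
This set is open, by compactness.

Polynomial mappings are dense in $\mathcal U^n$. Let $u$ be one, and perturb it by $Q\in\mathcal P_{p+1}^p$. The jet $j_J(u+Q)(x)$ depends on $x$ only through $(x^i)_{i\in J}$, which ranges over a polytope of dimension $d_J$. For fixed $x$, the map $Q\mapsto j_J(u+Q)(x)$ is affine and onto. By (7.2), the $Q$ for which $j_J(u+Q)$ meets $\Sigma_{F,J}$ somewhere on $\overline F$ form a semialgebraic set of positive codimension. There are finitely many pairs $(F,J)$, so $\mathcal G^n$ is dense.

Finally let $u\in\mathcal G^n$ and $x\in F$. Apply Lemma 1 to the differentials $\mathrm Du_i(x^i)$. The resulting set $J$ satisfies (R1). If $J\ne\emptyset$, the linear part of $j_Ju(x)$ lies in $X_1$, while $j_Ju(x)\notin X_{p+1}$. This is (R2). ∎

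Theorems 1, 2 and 3, together with the observations of section 3, give our main result.

**Theorem 4.** *Let $u$ be analytic, or let $u\in\mathcal G^n$ with $n\ge p+1$. Then the following hold at every state $x\in\Omega$.*

1. *The mapping $u$ is star-shaped at $x$. In particular, there are a neighborhood $N(x)$ and a constant $K(x)$ such that each $y\in N(x)$ with $y\succ x$ is the end of a trade curve from $x$, and each $y\in N(x)$ with $x\succ y$ is the start of a trade curve to $x$. These curves have length at most $K(x)|y-x|$.*
2. *The conditions "$x$ is an LPO", "$x$ is a TO" and "$x$ is a TO$^+$" are equivalent. For $u\in\mathcal G^n$ they are also equivalent to "$x$ is a strict LPO".*

We next show that the smoothness assumption cannot be lowered. The example inserts the flat oscillating function used in section 3 of Simon and Titus at a degenerate state that small perturbations cannot remove.

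**Theorem 5.** *Let $c\ge2$ and $2\le n\le p$. There is a nonempty open set $\mathcal O\subset\mathcal U^n$ of utility mappings with positive partial derivatives, in which the mappings having an interior TO that is not an LPO are dense. Consequently, for $n\ge2$, each conclusion of Theorem 4 holds on an open dense subset of $\mathcal U^n$ if and only if $n\ge p+1$.*

*Proof.* Write a holding as $a/p+(m,z)$, where $m\in\mathbf R$ and $z=(s,z')\in\mathbf R\times\mathbf R^{c-2}$. Let $\mathbf 1\cdot z$ denote the sum of the coordinates of $z$. Put
$$e_1^0(z,w)=w-\mathbf 1\cdot z+\tfrac12|z'|^2-\frac{s^2}{2(p-1)}+s^{p+1},$$
$$e_i^0(z,w)=w(1+s^{i-1})-\mathbf 1\cdot z+\tfrac12|z|^2\qquad(2\le i\le p).$$
Define $u_i^0$ near $a/p$ by solving $m=e_i^0(z,w)$ for $w$. Its gradient at $a/p$ is $(1,\dots,1)$. Cutting off its nonlinear part in a small ball extends it smoothly to $\mathbf R^c$ with positive partial derivatives.

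For $u$ near $u^0$ in $\mathcal U^n$, the equations
$$u_i\big(a/p+(e_i(z,w),z)\big)=w$$
define functions $e_i$ on a fixed neighborhood of $0$. They depend continuously on $u$ in the $C^n$ topology.

Parametrize $\{(z_1,\dots,z_p):\sum z_i=0\}$ linearly by $(s,v)$, where $s$ now denotes the first coordinate of $z_1$. For $w\in\mathbf R^p$ put
$$T(s,v,w)=\sum_ie_i(z_i,w_i).$$
For $u=u^0$ and $w=0$, this is a quadratic function of $v$ with positive definite Hessian. Its minimum is attained at $z_1'=0$ and $z_i=(-s/(p-1),0)$ for $i\ge2$.

Thus, for $u$ near $u^0$ and $(s,w)$ near $0$, the function $T(s,\cdot,w)$ has a unique minimizer $v(s,w)$ in a fixed small ball. This minimizer is interior and of class $C^{n-1}$. (If $p=c=2$, the variable $v$ is absent.) Put
$$G(s,w)=T(s,v(s,w),w).$$
Since $\mathrm DG=\mathrm D_{(s,w)}T$ at the minimizer, $G$ is $C^n$ and depends continuously on $u$ in that topology.

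For the model $u^0$ we have
$$G^0(s,0)=s^{p+1},\qquad\partial_{w_1}G^0(s,0)=1,\qquad\partial_{w_i}G^0(s,0)=1+\Big(\frac{-s}{p-1}\Big)^{i-1}\quad(i\ge2).$$
The last $p$ functions, together with $\partial_sG^0(s,0)=(p+1)s^p$, form a basis of the polynomials in $s$ of degree at most $p$. Since $n\le p$, the map
$$(G^0,\partial_sG^0,\dots,\partial_s^nG^0):\mathbf R^{1+p}\to\mathbf R^{n+1}$$
vanishes at $0$ and is a submersion there. It therefore takes a small $(n+1)$-dimensional disc diffeomorphically onto a ball about $0$. By Brouwer's theorem, every continuous map uniformly close to it has a zero in that disc.

So there is an open neighborhood $\mathcal O$ of $u^0$, consisting of mappings with positive partial derivatives, such that each $u\in\mathcal O$ has a point $(s^*,w^*)$ near $0$ with
$$\partial_s^kG(s^*,w^*)=0\qquad(0\le k\le n).$$
Let $z_i^*$ correspond to $(s^*,v(s^*,w^*))$. Since $G(s^*,w^*)=0$, the holdings $a/p+(e_i(z_i^*,w_i^*),z_i^*)$ form an interior state $x^*$.

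Let $g(t)=e^{-1/t^2}\sin(1/t)$, with $g(0)=0$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and put
$$\varphi_\varepsilon(s)=\chi\Big(\frac{s-s^*}{\varepsilon}\Big)\big(g(s-s^*)-G(s,w^*)\big).$$
The second factor has zero $n$-jet at $s^*$, so $\varphi_\varepsilon\to0$ in $C^n$ as $\varepsilon\to0$. Change only the first utility function, to
$$\tilde u_1\big(a/p+(m,z)\big)=u_1\big(a/p+(m-\varphi_\varepsilon(s),z)\big).$$
Then $\tilde u\to u$ in $\mathcal U^n$. The change adds $\varphi_\varepsilon(s)$ to $e_1$ and leaves the minimizer $v(s,w)$ as it was. Hence $\tilde G(s,w^*)=g(s-s^*)$ near $s^*$.

There are values of $s$ arbitrarily close to $s^*$ with $g(s-s^*)<0$. For such $s$, take $v=v(s,w^*)$ and $m_i=\tilde e_i(z_i,w_i^*)-g(s-s^*)/p$. This is a state near $x^*$ in which everyone is better off. So $x^*$ is not an LPO for $\tilde u$.

Conversely, any state near $x^*$ and Pareto preferred to it has $m_i\ge\tilde e_i(z_i,w_i^*)$ for all $i$, with at least one strict inequality. Summing gives $0>g(s-s^*)$. On a trade curve from $x^*$, the continuous function $s(t)-s^*$ would therefore start at $0$ and lie in $\{g<0\}$ for all small $t>0$. This is impossible, because the zeros of $g$ accumulate at $0$ from both sides. So $x^*$ is a TO.

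Both conclusions of Theorem 4 fail at $x^*$, and every open dense subset of $\mathcal U^n$ contains such a mapping $\tilde u$. ∎

## 8. Accessibility of economic optima

The results of this section assume only that $u$ is star-shaped at every state. They therefore apply to every analytic $u$, and to every $u\in\mathcal G^n$ with $n\ge p+1$.

An *$\varepsilon$-chain* is a finite sequence of states $x_0,\dots,x_m$ with $|x_{k+1}-x_k|\le\varepsilon$ and $u(x_{k+1})\ge u(x_k)$. No bound is placed on its number of steps or its total length.

**Theorem 6.** *Let $u$ be star-shaped at every state. Suppose there are $\varepsilon_\nu$-chains from $x_\nu$ to $y_\nu$, where $\varepsilon_\nu\to0$, $x_\nu\to x$ and $y_\nu\to y$. Then there is a monotone path from $x$ to $y$.*

*Hence two states are joined by a monotone path if and only if they are joined by an $\varepsilon$-chain for every $\varepsilon>0$. The set of such pairs is compact.*

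*Proof.* After passing to a subsequence, the chains converge in the Hausdorff metric to a compact set $\Gamma$ containing $x$ and $y$. Any two points of $\Gamma$ have comparable utility vectors.

For $U(x)\le t\le U(y)$, put $\Gamma_t=\Gamma\cap\{U=t\}$. This set is nonempty, because the increments of $U$ along the chains tend uniformly to zero. By comparability, $u$ is constant on $\Gamma_t$.

We claim that $\Gamma_t$ is connected. Otherwise it splits into nonempty compact sets $A$ and $A'$ at distance $3\delta>0$. Choose points of the $\nu$th chain converging to a point of $A$ and to a point of $A'$. For large $\nu$, the part of the chain between them contains a state whose distance from $A$ lies in $[\delta,2\delta]$. Since $U$ is monotone along the chain, its values at these intermediate states tend to $t$. A cluster point of them lies in $\Gamma_t\setminus(A\cup A')$, a contradiction.

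By star-shapedness, nearby points of $\Gamma_t$ are joined by paths on which $u$ is constant. By connectedness, so are any two points of $\Gamma_t$. Write $t\to t'$ if a monotone path leads from some point of $\Gamma_t$ to some point of $\Gamma_{t'}$. The same is then true for any choice of the two points, and the relation is transitive.

Fix $t$. By compactness, $\Gamma_{t'}\subset\bigcup_{z\in\Gamma_t}N(z)$ for all $t'$ near $t$. Comparability and star-shapedness now give $t\to t'$ for nearby $t'\ge t$, and $t'\to t$ for nearby $t'\le t$.

Let $t^*$ be the supremum of the $t$ with $U(x)\to t$. The second of these relations gives $U(x)\to t^*$, and the first then gives $t^*=U(y)$. So there is a monotone path from $x$ to $y$.

The remaining assertions follow, since a monotone path contains an $\varepsilon$-chain between its ends for every $\varepsilon>0$. ∎

**Theorem 7.** *Let $u$ be star-shaped at every state. From each state that is not an LPO there is a trade curve ending at an LPO.*

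*Proof.* Let $R(y)$ consist of $y$ and the endpoints of trade curves from $y$, and put $\mu(y)=\sup_{R(y)}U$. If $z\in R(y)$, then $R(z)\subset R(y)$.

Starting from the given state $y_0$, choose $y_{k+1}\in R(y_k)$ with $U(y_{k+1})\ge\mu(y_k)-2^{-k}$. Let $x$ be a cluster point of this sequence. The vectors $u(y_k)$ increase to $u(x)$.

For infinitely many $k$ we have $y_k\in N(x)$. For such $k$, if $x\succ y_k$, star-shapedness gives $x\in R(y_k)$. If instead $u(y_k)=u(x)$, the sequence is constant from $k$ on, because $U$ increases strictly along trade curves. In that case $x=y_k$.

In both cases $x\in R(y_k)\subset R(y_0)$, and
$$\mu(x)\le\mu(y_k)\le U(y_{k+1})+2^{-k}\le U(x)+2^{-k}.$$
Letting $k\to\infty$ gives $\mu(x)=U(x)$. So $x$ is a TO, and by star-shapedness it is an LPO. ∎

With trade curves understood as in section 3, Theorems 4 and 7 give Conjectures 1 and 2 of Simon and Titus. The curves are allowed to run along the boundary of $\Omega$.

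*Remark.* The neighborhoods and constants in Theorem 4 depend on the state. We do not know whether, for a fixed $u\in\mathcal G^n$, the paths in Theorems 6 and 7 can be chosen with uniformly bounded length. We also do not know whether their pieces can always be made $C^n$ up to their endpoints.

## References

Bierstone, E. and P.D. Milman, 1988, Semianalytic and subanalytic sets, Publications Mathématiques de l'IHÉS 67, 5–42.

Bochnak, J., M. Coste and M.-F. Roy, 1998, Real algebraic geometry (Springer, Berlin).

de Melo, W., 1976, On the structure of the Pareto set of generic mappings, Boletim da Sociedade Brasileira de Matemática 7, 121–126.

de Melo, W., 1977, Accessibility of an optimum, in: Geometry and topology, Lecture Notes in Mathematics 597 (Springer, Berlin).

Kuo, T.C., 1972, Characterizations of $v$-sufficiency of jets, Topology 11, 115–131.

Lovison, A. and F. Pecci, 2014, Hierarchical stratification of Pareto sets, arXiv:1407.1755.

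Milnor, J., 1968, Singular points of complex hypersurfaces (Princeton University Press, Princeton, N.J.).

Pawłucki, W., 1984, Le théorème de Puiseux pour une application sous-analytique, Bulletin of the Polish Academy of Sciences, Mathematics 32, 555–560.

Saari, D.G. and C.P. Simon, 1977, Singularity theory of utility mappings I: Degenerate maxima and Pareto optima, Journal of Mathematical Economics 4, 217–251.

Schecter, S., 1977, Accessibility of optima in pure exchange economies, Journal of Mathematical Economics 4, 197–216.

Simon, C.P. and C. Titus, 1975, Characterization of optima in smooth Pareto economic systems, Journal of Mathematical Economics 2, 297–330.

van Geldrop, J.H., 1981, A mathematical theory of pure exchange economies without the no-critical-point hypothesis, Mathematical Centre Tracts 140 (Mathematisch Centrum, Amsterdam).

Wan, Y.H., 1977, On the algebraic criteria for local Pareto optima I, Topology 16, 113–117.

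Wan, Y.H., 1978, On the algebraic criteria for local Pareto optima II, Transactions of the American Mathematical Society 245, 385–397.
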